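# ON SEPARATING MIXING INEQUALITIES ARISING IN CHANCE-CONSTRAINED PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(T,\Pi_L)$ inequalities of Küçükyavuz (2012) are valid for the mixing set with a cardinality constraint. This set models one row of a chance constraint with $n$ equally likely scenarios, at most $p$ of which may be violated. We ask whether these inequalities can be separated efficiently, either by themselves or within a larger class whose coefficients remain integral. For integer data, define the *denominator* of an inequality with integer coefficients to be its coefficient on the continuous variable. The $(T,\Pi_L)$ inequalities have denominator one. We prove that, for every fixed $D$, it is strongly NP-hard to distinguish a point that violates a $(T,\Pi_L)$ inequality from a point that satisfies all valid inequalities with denominator at most $D$. Under the exponential time hypothesis, no polynomial algorithm exists even for $D=n^{o(1)}$. Without any complexity assumption, the relaxation defined by the $(T,\Pi_L)$ inequalities needs extended formulations of size $2^{\Omega(p/\log p)}$ in the worst case. The size remains superpolynomial after adding any valid inequalities of bounded denominator, although the convex hull itself has a known formulation of size $O(np)$. The proofs interpret the permutations $\Pi_L$ as schedules on parallel machines. We also give exact polynomial separation algorithms when $|L|$, or the number of distinct right-hand sides, is bounded.

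**Key words:** Mixed-integer programming, chance constraints, mixing sets, separation, computational complexity, extended formulations.

## 1. Introduction

A chance constraint $P(Ax\ge\xi)\ge1-\tau$ with finitely many scenarios has a mixed-integer reformulation with one binary variable per scenario. When the scenarios are equally likely, each row of the reformulation is a mixing set with a cardinality constraint. In this paper, we determine the complexity of separating the $(T,\Pi_L)$ inequalities for this set, and of separating any larger class of valid inequalities with bounded denominators.

Without the cardinality constraint, the mixing inequalities describe the convex hull and can be separated in polynomial time (Atamtürk et al., 2000, Günlük and Pochet, 2001). Luedtke et al. (2010) use the cardinality constraint to strengthen them. Küçükyavuz (2012) obtains the much larger class of $(T,\Pi_L)$ inequalities, whose coefficients depend on a permutation $\Pi_L$ through a recursion. She gives a separation algorithm for a subclass and a compact extended formulation of the convex hull. She also exhibits a facet outside the class, whose coefficient formula involves a division by two.

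Abdi and Fukasawa (2016) characterize the valid inequalities implicitly and give further explicit ones. Zhao et al. (2017) enlarge the explicit class again and separate it heuristically. The survey of Küçükyavuz and Jiang (2022, Appendix D) records that no exact separation algorithm is known for that class. Davarnia and Rahimian (2025) derive valid inequalities from a bilinear formulation.

Enlarging a class can make it easier to separate, as Letchford (2000) showed for comb inequalities on planar support graphs. Here the class of *all* valid inequalities can be separated by linear programming. On the other hand, the $(T,\Pi_L)$ coefficients are formed from the data by sums, differences and maxima alone. This suggests the following question.

*Is there an efficiently separable class that contains the $(T,\Pi_L)$ inequalities and needs no division, or only division by small numbers?*

We show that there is none with bounded denominators unless P = NP, and none with denominators $n^{o(1)}$ under the exponential time hypothesis. In particular, separating the $(T,\Pi_L)$ inequalities themselves is strongly NP-complete. We also prove an unconditional counterpart for extended formulations. These results hold for every fixed risk level $\tau\in(0,2/3]$.

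Hardness of separation is known for several classes of knapsack inequalities (Klabjan et al., 1998, Del Pia et al., 2021). There, optimizing over the underlying set is already NP-hard. Our results concern a set with a compact linear description.

**Outline.** Section 2 reviews the inequalities and defines denominators. Section 3 identifies permutations with schedules and gives exact separation algorithms for two special cases. Section 4 constructs a mixing set from a set partitioning system. Section 5 uses it to prove the hardness results, and Section 6 to bound the size of extended formulations. Section 7 concludes.

## 2. The mixing set with a cardinality constraint

Let $[i,j]=\{i,i+1,\dots,j\}$. Throughout, $h_1\ge\dots\ge h_n\ge0$ are integers, $1\le p<n$, and $\delta_i=h_i-h_{i+1}$. We consider
$$
\mathcal Q=\Big\{(y,z)\in\mathbb R_+\times\{0,1\}^n:\ \sum_{i=1}^n z_i\le p,\quad y+h_iz_i\ge h_i,\ i\in[1,n]\Big\}.
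$$
A chance constraint with risk level $\tau$ has $p=\lfloor\tau n\rfloor$.

For $m\in[1,p]$, call a sequence $\Pi_L=(\ell_1,\dots,\ell_{p-m})$ *admissible* if its entries are distinct and $m+1+j\le\ell_j\le n$ for all $j$. Its set of entries is $L$. Let $\alpha_0=0$ and
$$
\alpha_j=\max\Big\{\alpha_{j-1},\ h_{m+1}-h_{m+1+j}-\sum_{i<j:\ \ell_i\ge m+1+j}\alpha_i\Big\},\qquad j\in[1,p-m]. \tag{1}
$$

**Theorem 1** (Küçükyavuz, 2012, Theorem 3). *Let $T=\{t_1<\dots<t_a\}$ be a nonempty subset of $[1,m]$, let $t_{a+1}=m+1$, and let $\Pi_L$ be admissible. Then the $(T,\Pi_L)$ inequality*
$$
y+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})z_{t_j}+\sum_{j=1}^{p-m}\alpha_j(1-z_{\ell_j})\ge h_{t_1} \tag{2}
$$
*is valid for $\mathcal Q$.*

The facet condition given in that paper is $t_1=1$. The mixing inequalities are the case $L=\emptyset$, and the inequalities of Luedtke et al. (2010) have $L\subseteq[p+1,n]$.

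**Theorem 2** (Küçükyavuz, 2012, Theorem 5). *The polyhedron $\operatorname{conv}(\mathcal Q)$ is the projection of an explicit linear system with $O(np)$ variables and constraints.*

**Definition 1.** Consider a valid inequality $qy+\sum_i\gamma_iz_i\ge\gamma_0$ in which all coefficients are integers. Its *denominator* is $q$, which is necessarily nonnegative. Let $\mathcal V_D$ be the class of valid inequalities with denominator at most $D$, and let $\mathcal P_D$ be the set of points that satisfy all of them. Let $\mathcal P_{TL}$ be the linear relaxation of $\mathcal Q$ strengthened by all $(T,\Pi_L)$ inequalities.

The $(T,\Pi_L)$ inequalities belong to $\mathcal V_1$. Hence, for $D\ge1$,
$$
\operatorname{conv}(\mathcal Q)\subseteq\mathcal P_D\subseteq\mathcal P_1\subseteq\mathcal P_{TL}.
$$

## 3. Permutations as schedules

Fix $m$. Call the scenarios $m+1,\dots,p$ *jobs* and the scenarios $p+1,\dots,n$ *machines*. Job $i$ has length $\delta_i$. A *schedule* assigns each job to a machine. Each machine processes its jobs in increasing order of index, starting at time zero and without idle time. Let $C_i$ be the completion time of job $i$. The *successor* of a job is the next job on its machine, or the machine itself if there is no next job.

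**Proposition 3.** *Letting $\ell_j$ be the successor of job $m+j$ gives a bijection between schedules and admissible sequences. The vector $\alpha$ depends only on how the schedule partitions the jobs, and not on which machine receives each part. If $C_{m+1}\le\dots\le C_p$, then $\alpha_j=C_{m+j}$ for all $j$.*

*Proof.* An admissible sequence is the same as an injective map that sends each job to a scenario of larger index. The successor map has this property. Conversely, iterating such a map leads from each job to a machine. By injectivity, the jobs that lead to a given machine form one increasing chain. This proves the bijection.

For $i\le j$, we have $\ell_i\ge m+1+j$ exactly when job $m+i$ is the last on its machine among the jobs $m+1,\dots,m+j$. Thus (1) depends only on the partition.

The completion times of these last jobs add up to
$$
\delta_{m+1}+\dots+\delta_{m+j}=h_{m+1}-h_{m+1+j},
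$$
and job $m+j$ is one of them. So, if $\alpha_i=C_{m+i}$ for all $i<j$, the second argument of the maximum in (1) is $C_{m+j}$. The last claim follows by induction. □

When the completion times are nondecreasing, the coefficient of $1-z_i$ in (2) is therefore the start time of job $i$, or the load of machine $i$. Scheduling with a prescribed job order is studied by Bosman et al. (2019). Their hardness result does not apply directly, because (1) alters schedules whose completion times are out of order.

**Example 1.** Let $h=(7,6,5,3,2,0,0)$, $p=5$, $m=1$ and $T=\{1\}$. The jobs $2,3,4,5$ have lengths $1,2,1,2$. Assign jobs $2,4$ to machine $6$ and jobs $3,5$ to machine $7$. Then $\Pi_L=(4,5,6,7)$, the completion times are $1,2,2,4$, and (2) is
$$
y+z_1+(1-z_4)+2(1-z_5)+2(1-z_6)+4(1-z_7)\ge7.
$$
Exchanging the machines of jobs $2$ and $3$ gives $\Pi_L=(5,4,6,7)$ and
$$
y+z_1+2(1-z_4)+(1-z_5)+3(1-z_6)+3(1-z_7)\ge7.\qquad\square
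$$

### 3.1. Separation in two special cases

The following algorithms allow every admissible sequence. Let $\mathrm{Bell}(r)\le r^r$ be the number of partitions of a set with $r$ elements.

**Theorem 4.** *Let a point $(\bar y,\bar z)$ and an index $m$ be given, and let $r=p-m$.*

*(a) A most violated inequality (2) with this $m$ can be found in $O(p^2+n\log n+r^2\,\mathrm{Bell}(r))$ arithmetic operations.*

*(b) If $h_1,\dots,h_{p+1}$ take at most $w$ distinct values, it can be found in $(p+1)^{O(w^2)}n\log n$ arithmetic operations.*

*Proof.* The choices of $T$ and $\Pi_L$ are independent. The best $T$ is found in $O(p^2)$ operations by a shortest path computation, as in Küçükyavuz (2012, Section 3.1). It remains to minimize $\sum_j\alpha_j(1-\bar z_{\ell_j})$.

(a) Enumerate the partitions of the jobs into at most $n-p$ parts. A partition determines $\alpha$ and every successor that is a job. Each part contributes one further coefficient, which goes to its machine. By the rearrangement inequality, it is optimal to give these coefficients, in decreasing order, to the machines in increasing order of $1-\bar z_i$.

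(b) Split the positions $[1,r]$ into blocks. Start a block at position $1$ and at each $j>1$ with $\delta_{m+j}>0$. There are at most $w$ blocks.

We claim that $\alpha$ is constant on each block. For $j>1$, recursion (1) at position $j-1$ gives
$$
\sum_{i<j:\ \ell_i\ge m+j}\alpha_i\ge h_{m+1}-h_{m+j}.
$$
The sum in (1) at position $j$ omits at most one of these terms, and that term is at most $\alpha_{j-1}$. Hence $\delta_{m+j}=0$ implies $\alpha_j=\alpha_{j-1}$.

Say that scenario $\ell\in[m+2,n]$ has type $\beta$ if position $\min\{\ell-m-1,r\}$ lies in block $\beta$. If $j$ is the first position of block $\beta$, then $\ell\ge m+1+j$ exactly when $\ell$ has type at least $\beta$. So $\alpha$ is determined by the numbers $N_{\beta'\beta}$, $\beta'\le\beta$, of scenarios of type $\beta$ placed in block $\beta'$.

Conversely, fill each block $\beta'$ with any scenarios of type at least $\beta'$, using no scenario twice. Listing each block in increasing order gives an admissible sequence. We may therefore enumerate the at most $(p+1)^{w^2}$ tables $(N_{\beta'\beta})$ that fill every block and use no more scenarios of any type than exist. For each table, we assign the coefficients within each type by sorting, as in (a). □

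In particular, all $(T,\Pi_L)$ inequalities can be separated exactly in time $2^{O(p\log p)}$ times a polynomial in the input length.

## 4. A mixing set for a set partitioning system

Let $U_1,\dots,U_M$ be nonempty sets with union $[1,V]$, and let
$$
P=\Big\{u\in\mathbb R^V_+:\ \sum_{v\in U_c}u_v=1,\ c\in[1,M]\Big\}.
$$
An *incidence* is a pair $(v,c)$ with $v\in U_c$. Let $K$ be the number of incidences.

We construct a set $\mathcal Q$ with $n=3K+1$ and $p=2K+1$. The scenarios other than $1$ form three blocks,
$$
A=[2,K+1],\qquad B=[K+2,2K+1],\qquad F=[2K+2,3K+1].
$$
Each incidence $e$ has one scenario $A(e)$, $B(e)$, $F(e)$ in each block. In $A$, the incidences are listed in nondecreasing order of $c$, and those with the same $c$ form *group* $c$. In both $B$ and $F$, they are listed in an order $e_1,\dots,e_K$ in which $v$ is nondecreasing.

Let $h_i=0$ for $i\in F$, and define the other right-hand sides by $\delta_1=1$ and
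$$
\delta_{A(v,c)}=\begin{cases}c+1&\text{if }A(v,c)\text{ is last in group }c,\\ c&\text{otherwise,}\end{cases}
\qquad \delta_{B(v,c)}=M+v-c. \tag{3}
$$
These gaps are positive, and $h_1=1+M+\sum_{(v,c)}(M+v)\le n^2$. For $u\in\mathbb R^V$, consider the inequality
$$
y+z_1+\sum_{(v,c)}(c+u_v)(1-z_{B(v,c)})+\sum_{(v,c)}(M+v+u_v)(1-z_{F(v,c)})\ge h_1. \tag{4}
$$

**Proposition 5.** *If $u\in P$ is binary, then (4) is a $(T,\Pi_L)$ inequality with $m=1$ and $T=\{1\}$.*

*Proof.* For $m=1$, the jobs are $A\cup B$ and the machines are $F$. Let machine $F(v,c)$ process one job from group $c$ of $A$, followed by job $B(v,c)$. Exactly one $v\in U_c$ has $u_v=1$. Give its machine the job of length $c+1$, and distribute the jobs of length $c$ among the other machines $F(v,c)$.

Job $B(v,c)$ then starts at time $c+u_v$ and ends at time $M+v+u_v$. The completion times in $A$ are the job lengths, which are nondecreasing and at most $M+1$. The completion times in $B$ are at least $M+1$. They are nondecreasing because $u$ is binary and $B$ is ordered by $v$. Proposition 3 now gives the coefficients in (4). □

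**Example 1 (cont.)** The single equation $u_1+u_2=1$ produces $h=(7,6,5,3,2,0,0)$ and $p=5$. The two inequalities in Example 1 are (4) for $u=(0,1)$ and $u=(1,0)$. □

Next we choose feasible points that force an inequality to have the form (4). A set $X\subseteq[1,n]$ with $|X|\ge K$ defines the point of $\mathcal Q$ with $y=h_{\min X}$ and with $z_i=0$ exactly for $i\in X$. Let $\mathcal X$ consist of the following sets.

1. The set $\{1\}\cup A$, and the sets $\{1\}\cup(A\setminus\{i\})$ for $i\in A$.
2. For $c\in[0,M]$, the set $X_c=\{A(v,c'):c'>c\}\cup\{B(v,c'):c'\le c\}$. Thus $X_0=A$ and $X_M=B$.
3. For $j\in[1,K]$, the set $Y_j=\{F(e_i):i\le j\}\cup\{B(e_i):i>j\}$. We write $Y_0=X_M$.
4. For each $j<K$ such that $e_j$ and $e_{j+1}$ have the same variable $v$, the set $Y_j'$ obtained from $Y_j$ by replacing $F(e_j)$ with $F(e_{j+1})$.

Every set has at least $K$ elements, and $R:=|\mathcal X|\le4K+1\le2n$.

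**Proposition 6.** *For every $u\in P$, inequality (4) is tight at all points defined by $\mathcal X$. Conversely, suppose that*
$$
y+\sum_{i=1}^n g_i(1-z_i)\ge g_0 \tag{5}
$$
*is valid for $\mathcal Q$ and tight at all these points. Then (5) is inequality (4) for some $u\in P$.*

*Proof.* Tightness at $X$ means $h_{\min X}+\sum_{i\in X}g_i=g_0$. For the sets of the first kind together with $X_0$, these equations are equivalent to
$$
g_i=0\quad(i\in A),\qquad g_1=-1,\qquad g_0=h_2. \tag{6}
$$

For $c\ge1$, the smallest element of $X_c$ immediately follows the last element of group $c$. Hence $h_{\min X_{c-1}}-h_{\min X_c}=c|U_c|+1$. Given (6), tightness at $X_1,\dots,X_M$ is therefore equivalent to
$$
\sum_{v\in U_c}g_{B(v,c)}=c|U_c|+1,\qquad c\in[1,M]. \tag{7}
$$

We have $\min Y_j=K+2+j$, so $h_{\min Y_{j-1}}-h_{\min Y_j}=\delta_{B(e_j)}$. Given tightness at $Y_0$, tightness at $Y_1,\dots,Y_K$ is equivalent to
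$$
g_{F(v,c)}-g_{B(v,c)}=M+v-c\qquad\text{for all }(v,c). \tag{8}
$$

Finally, $\min Y_j'=\min Y_j$. So the sets of the fourth kind say that $g_{F(v,c)}$ does not depend on $c$.

Write $g_{F(v,c)}=M+v+u_v$. Then (8) says $g_{B(v,c)}=c+u_v$, and (7) says $\sum_{v\in U_c}u_v=1$. Thus (5) is tight at all the points exactly when it is (4) for a solution $u$ of the partitioning equations.

It remains to show that validity implies $u\ge0$. Fix $(v,c)$, and let $i=\min X_{c-1}$, the first element of group $c$. Replace $i$ by $B(v,c)$ in $X_{c-1}$. The new set has $K$ elements, and its smallest element is at least $i+1$. Compared with the tight point of $X_{c-1}$, the value of $y$ falls by at least $\delta_i\ge c$, and the sum in (5) rises by $c+u_v$. Validity gives $u_v\ge0$. □

Let $(y^*,z^*)$ be the average of the $R$ points defined by $\mathcal X$. Call a member of $\mathcal V_D$ *critical* if its denominator is positive and it is tight at $(y^*,z^*)$.

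**Proposition 7.** *Let $D\ge1$ and $\bar y=y^*-1/(DR)$.*

*(a) A critical inequality with denominator $q$ is $q$ times inequality (4) for some $u\in P\cap\frac1q\mathbb Z^V$.*

*(b) The point $(\bar y,z^*)$ satisfies every noncritical member of $\mathcal V_D$. It violates (4) by $1/(DR)$ for every $u\in P$.*

*(c) There is a neighborhood of $(y^*,z^*)$ on which all noncritical members of $\mathcal V_D$ hold.*

*Proof.* (a) A valid inequality that is tight at the average is tight at each of the $R$ points. Divide it by $q$ and apply Proposition 6.

(b) Inequalities with $q=0$ hold because $(y^*,z^*)\in\operatorname{conv}(\mathcal Q)$. Take a noncritical inequality with $q\ge1$, and divide it by $q$ to obtain the form (5). Its slacks at the $R$ integer points are nonnegative multiples of $1/q$, and they are not all zero. Hence its slack $\sigma$ at $(y^*,z^*)$ is at least $1/(DR)$. The second claim follows from Proposition 6.

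(c) Let $Z=\{z\in[0,1]^n:\sum_iz_i\le p\}$, which is an integral polytope. Every scenario belongs to some member of $\mathcal X$ and is missing from another. Moreover, $|\{1\}\cup A|=K+1$. Thus $z^*$ is interior to $Z$. Choose $\rho>0$ such that $\|z-z^*\|_\infty\le\rho$ implies $z\in Z$. The inequalities with $q=0$ hold for all such $z$.

Now take an inequality (5) as in (b). It holds at $(h_1,z)$ for every $z\in Z$, so
$$
\rho\sum_{i=1}^n|g_i|\le h_1-y^*+\sigma\le(h_1DR+1)\,\sigma .
$$
Moving each coordinate of $(y^*,z^*)$ by at most $\epsilon$ therefore changes the slack by at most
$$
\epsilon\sigma\big(DR+(h_1DR+1)/\rho\big).
$$
This is at most $\sigma$ for a sufficiently small $\epsilon>0$ that does not depend on the inequality. □

The construction can be adapted to any fixed risk level $\tau\in(0,2/3]$. Append scenarios with $h_i=0$ until $n=\lceil p/\tau\rceil$, so that $p=\lfloor\tau n\rfloor$. Set their variables $z_i$ to zero in every point considered. A $(T,\Pi_L)$ inequality for the original set is also one for the enlarged set. Conversely, setting the new variables to zero turns a member of $\mathcal V_D$ for the enlarged set into a member of $\mathcal V_D$ for the original set. We call this step *padding*.

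## 5. Separation of inequalities with small denominators

Let $\mathrm{SEP}(D)$ be the following problem. We are given $h$, $p$ and a rational point, with the promise that one of two cases holds:

1. the point violates a $(T,\Pi_L)$ inequality with $t_1=1$;
2. the point belongs to $\mathcal P_D$.

The task is to decide which case holds. An exact separation algorithm for any class between the $(T,\Pi_L)$ inequalities and $\mathcal V_D$ solves this problem.

To apply Proposition 7, we need set partitioning systems for which a solution with a small denominator implies a binary solution. We use the relaxation of Sherali and Adams (1990) with a standard conditioning argument. Barto and Kozik (2022) prove a related statement for locally consistent lists of bounded size.

Let $\Phi$ be a formula in conjunctive normal form on Boolean variables $s_1,\dots,s_N$, with at most three literals per clause. Let $\mathcal S$ be a family of subsets of $[1,N]$ that is closed under taking subsets. Assume that it contains all singletons and the variable set of every clause. Introduce a variable $u_{S,\sigma}\ge0$ for each $S\in\mathcal S$ and $\sigma\in\{0,1\}^S$, and impose
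$$
\sum_\sigma u_{S,\sigma}=1\qquad(S\in\mathcal S), \tag{9}
$$
$$
u_{S\cup\{i\},(\sigma,0)}+u_{S\cup\{i\},(\sigma,1)}+\sum_{\sigma'\ne\sigma}u_{S,\sigma'}=1\qquad(i\notin S,\ S\cup\{i\}\in\mathcal S,\ \sigma\in\{0,1\}^S), \tag{10}
$$
$$
\sum_{\sigma\text{ satisfies the clause}}u_{S,\sigma}=1\qquad(\text{each clause, with variable set }S). \tag{11}
$$

This is a set partitioning system. It says that the vectors $u_{S,\cdot}$ are probability distributions that agree under restriction and give probability zero to falsifying a clause. We write $\Pr[\sigma]=u_{S,\sigma}$. The binary solutions correspond exactly to the satisfying assignments of $\Phi$.

We use two choices of $\mathcal S$.

- The *basic system* uses the smallest allowed family. Its number of incidences is linear in $N$ plus the number of clauses.
- The *level-$k$ system* uses all sets of size at most $k$, where $k$ is at least the largest clause size. It has $O(k4^k|\mathcal S|)$ incidences, which is $O(N^k)$ for fixed $k$.

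**Lemma 8.** *Let $u$ be a solution of the level-$k$ system whose entries are multiples of $1/q$, where $q\le D$.*

*(a) If $k\ge\lfloor\log_2D\rfloor+3$, then $\Phi$ is satisfiable.*

*(b) If every clause has at most two literals and $k\ge D+1$, then $(\Pr[s_i=1])_{i=1}^N$ is a convex combination of satisfying assignments.*

*Proof.* Let $\sigma$ be an assignment to a set $S$ of at most $k-1$ variables, with $\Pr[\sigma]>0$. Call $\sigma$ *final* if, for each $i\notin S$, only one of its two extensions to $s_i$ has positive probability. These extensions define a complete assignment $s^\sigma$.

Let $W$ be the variable set of a clause, and suppose that $|S\cup W|\le k$. Every extension of a final $\sigma$ to $S\cup W$ that disagrees with $s^\sigma$ has probability zero. So the restriction of $s^\sigma$ to $W$ has probability at least $\Pr[\sigma]>0$. By (11), $s^\sigma$ satisfies the clause.

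(a) Start with the empty assignment. While the current assignment is not final, choose a variable for which both extensions have positive probability, and take the less likely extension. Each step at least halves the probability, which always remains at least $1/D$. We thus reach a final $\sigma$ on at most $\lfloor\log_2D\rfloor\le k-3$ variables. Then $s^\sigma$ satisfies $\Phi$.

(b) Grow a binary tree from the empty assignment. Split any leaf that is not final on a variable for which both extensions have positive probability. The probabilities of the leaves sum to one, and each is at least $1/D$. So the tree always has at most $D$ leaves, and its depth is at most $D-1\le k-2$.

When the process ends, each leaf $\sigma$ gives a satisfying assignment $s^\sigma$. Applying consistency at each split, we obtain
$$
\Pr[s_i=1]=\sum_{\text{leaves }\sigma}\Pr[\sigma\text{ and }s_i=1]=\sum_{\text{leaves }\sigma}\Pr[\sigma]\,s_i^\sigma.\qquad\square
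$$

**Theorem 9.** *For every fixed $D\ge1$ and rational $\tau\in(0,2/3]$, problem $\mathrm{SEP}(D)$ is strongly NP-hard for instances with $p=\lfloor\tau n\rfloor$. This remains true when $h_1\le n^2$ and the point satisfies the linear relaxation of $\mathcal Q$ and all inequalities (2) with $L\subseteq[p+1,n]$.*

*Proof.* Given a 3-SAT formula $\Phi$, form its level-$k$ system with $k=\lfloor\log_2D\rfloor+3$. Construct $\mathcal Q$ and $(\bar y,z^*)$ as in Section 4, and pad. This takes polynomial time. We have $h_1\le n^2$, and the coordinates of the point are multiples of $1/(DR)$, where $R\le2n$.

If $\Phi$ is satisfiable, then $P$ contains a binary point. By Propositions 5 and 7(b), the point $(\bar y,z^*)$ violates a $(T,\Pi_L)$ inequality with $T=\{1\}$.

If $\Phi$ is unsatisfiable, Lemma 8(a) and Proposition 7(a) show that no critical inequality exists. By Proposition 7(b), the point belongs to $\mathcal P_D$.

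Finally, consider a constraint of the linear relaxation, or an inequality (2) with $L\subseteq[p+1,n]$. It belongs to $\mathcal V_1$, and either it does not involve $y$ or its coefficients on $z_1,\dots,z_p$ are nonnegative. Inequality (4) has negative coefficients on $z_i$ for $i\in B\subseteq[1,p]$. So the inequality under consideration is not critical, and it holds at $(\bar y,z^*)$ in both cases. □

**Corollary 10.** *Deciding whether a point violates a $(T,\Pi_L)$ inequality is strongly NP-complete. For fixed $D$, separation is strongly NP-hard for every class that contains the $(T,\Pi_L)$ inequalities with $t_1=1$ and is contained in $\mathcal V_D$. Linear optimization over $\mathcal P_{TL}$ is NP-hard under Turing reductions.*

*Proof.* The triple $(m,T,\Pi_L)$ certifies a violation, so the first two claims follow from Theorem 9. The inequalities defining $\mathcal P_{TL}$ have integer coefficients of polynomial encoding length. For such polyhedra, a polynomial optimization algorithm yields a polynomial separation algorithm (Grötschel et al., 1988), and this would solve $\mathrm{SEP}(1)$. □

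The corollary covers every extension of (2) whose coefficients are formed from $h$ by sums, differences and maxima. The strengthened mixing inequalities of Zhao et al. (2017) are of this kind. Allowing division by two, or by any other fixed integer, does not help.

The exponential time hypothesis (ETH) states that, for some $\lambda>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\lambda N})$. It also excludes time subexponential in the number of variables plus clauses (Impagliazzo et al., 2001).

**Theorem 11.** *Assume ETH and fix a rational $\tau\in(0,2/3]$. Consider instances with $p=\lfloor\tau n\rfloor$ whose numbers are polynomially bounded in $n$.*

*(a) Problem $\mathrm{SEP}(1)$ cannot be solved in time $2^{o(p)}$.*

*(b) For every constant $\kappa$, there is an $\epsilon>0$ such that $\mathrm{SEP}(\lfloor n^\epsilon\rfloor)$ cannot be solved in time $O(n^\kappa)$. In particular, $\mathrm{SEP}(D)$ has no polynomial algorithm for any $D=n^{o(1)}$.*

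*Proof.* (a) Use the basic system in the proof of Theorem 9. Lemma 8 is not needed, since integer points of $P$ are binary. Both $p$ and $n$ are linear in the number of variables plus clauses of $\Phi$.

(b) We may assume that $\kappa$ is large enough for the construction to take time $O(n^\kappa)$. Let $H$ be the binary entropy function. Choose a rational $\theta\in(0,1/2)$ so small that $\eta=H(\theta)+2\theta$ satisfies $2\eta\kappa<\lambda$. Choose a positive rational $\epsilon\le\theta/(4\eta)$.

Use the level-$k$ system with $k=\lfloor\theta N\rfloor$. Since $|\mathcal S|\le2^{H(\theta)N}$, the padded instance has $n\le2^{2\eta N}$ for large $N$. For $D=\lfloor n^\epsilon\rfloor$ and large $N$, it follows that
$$
\log_2D\le\theta N/2\le k-3.
$$
Thus Lemma 8(a) applies, and the reduction in Theorem 9 is correct. An algorithm with running time $O(n^\kappa)$ would solve 3-SAT in time $O(2^{2\eta\kappa N})$, contrary to ETH.

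The last claim follows because $\mathcal P_D$ shrinks as $D$ grows. □

The violated $(T,\Pi_L)$ inequalities in these reductions have violation at least $1/(2Dn)$. For violations that are at least inverse polynomial, a simple rounding shows that polynomial denominators suffice to find some cut. In this sense, $n^{o(1)}$ cannot be replaced by an arbitrary polynomial.

**Proposition 12.** *Let $\bar z\in[0,1]^n$ with $\sum_i\bar z_i\le p$, and let $\epsilon>0$ be rational. If $(\bar y,\bar z)$ violates a $(T,\Pi_L)$ inequality by at least $\epsilon$, then a violated valid inequality with denominator $q=\lceil(n+1)/\epsilon\rceil$ can be found in polynomial time.*

*Proof.* Minimize $y$ over the formulation of Theorem 2 with $z=\bar z$. An optimal dual solution gives a valid inequality (5) that is violated by at least $\epsilon$. Round $g_1,\dots,g_n$ up and $g_0$ down to multiples of $1/q$. The inequality remains valid, and its violation decreases by less than $(n+1)/q\le\epsilon$. □

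## 6. Lower bounds for extended formulations

Both the relaxation given by the mixing inequalities and the convex hull of $\mathcal Q$ have compact extended formulations (Luedtke et al., 2010, Küçükyavuz, 2012). We show that $\mathcal P_{TL}$, which lies between them, has none. The *size* of an extended formulation is its number of inequalities.

We use two published results. First, a polytope has an extended formulation of size equal to the nonnegative rank of its facet–vertex slack matrix (Yannakakis, 1991). Second, there are bounded-degree graphs $G$ on $N$ vertices, for arbitrarily large $N$, whose stable set polytopes $\mathrm{STAB}(G)$ need extended formulations of size $2^{\Omega(N/\log N)}$ (Göös et al., 2018).

**Theorem 13.** *Fix $D\ge1$ and $\tau\in(0,2/3]$. There are sets $\mathcal Q$ with $h_1\le n^2$ and arbitrarily large $p=\lfloor\tau n\rfloor$ that have the following property. Every extended formulation of every polyhedron $\mathcal R$ with*
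$$
\mathcal P_D\subseteq\mathcal R\subseteq\mathcal P_{TL}
$$
*has size $2^{\Omega(p/\log p)}$ if $D=1$, and size $2^{\Omega(p^{1/(D+1)}/\log p)}$ if $D\ge2$. In particular, the first bound holds for $\mathcal P_{TL}$.*

*Proof.* Take one of the graphs $G$ above. Let $\Phi$ have the clause $\neg s_i\vee\neg s_j$ for every edge $ij$. Use the basic system if $D=1$ and the level-$(D+1)$ system otherwise. The resulting set $\mathcal Q$ has $p\ge N$, with $p=O(N)$ in the first case and $p=O(N^{D+1})$ in the second.

It suffices to treat the unpadded set. Indeed, fixing the additional variables to zero preserves both inclusions and does not increase the size of a formulation.

For each vertex $i$, let $v(i)$ be the index of the variable $\Pr[s_i=1]$, and put $s(u)=(u_{v(i)})_{i=1}^N$. Then
$$
s(u)\in\mathrm{STAB}(G)\qquad\text{whenever }u\in P\cap\tfrac1q\mathbb Z^V\text{ and }1\le q\le D. \tag{12}
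$$
For $D=1$ this holds because $u$ is binary. For $D\ge2$ it is Lemma 8(b).

For each $i$, choose one scenario $f(i)$ of the form $F(v(i),c)$. Given a facet $\gamma^\top s\le\gamma_0$ of $\mathrm{STAB}(G)$, define a point $(y^\gamma,z^\gamma)$ by
$$
y^\gamma=y^*+\epsilon\Big(\gamma_0+\sum_{i=1}^N\gamma_i\,(M+v(i))\Big),\qquad z^\gamma_{f(i)}=z^*_{f(i)}+\epsilon\gamma_i\quad(i\in[1,N]),
$$
and let $z^\gamma$ agree with $z^*$ elsewhere. For $u\in P$, inequality (4) is tight at $(y^*,z^*)$. Its slack at the new point is therefore
$$
\epsilon\big(\gamma_0-\gamma^\top s(u)\big). \tag{13}
$$

By (12) and Proposition 7(a), the new point satisfies every critical inequality. By Proposition 7(c), it also satisfies every other member of $\mathcal V_D$ when $\epsilon>0$ is small. There are finitely many facets, so one $\epsilon$ works for all of them. Hence all the points $(y^\gamma,z^\gamma)$ belong to $\mathcal P_D\subseteq\mathcal R$.

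Each stable set of $G$ gives a binary $u\in P$. By Proposition 5, the corresponding inequality (4) is valid for $\mathcal P_{TL}$, and hence for $\mathcal R$. By (13), the slacks of these inequalities at the points $(y^\gamma,z^\gamma)$ form $\epsilon$ times the slack matrix of $\mathrm{STAB}(G)$.

Suppose that $\mathcal R$ has an extended formulation of size $\zeta$. By Farkas' lemma, the slack of any valid inequality equals, on the extended polyhedron, a nonnegative combination of the $\zeta$ slacks of the formulation and the constant $1$. Evaluate these identities at a preimage of each point $(y^\gamma,z^\gamma)$. This factors the slack matrix of $\mathrm{STAB}(G)$ with nonnegative rank at most $\zeta+1$. Therefore $\zeta+1\ge2^{\Omega(N/\log N)}$, and the bounds on $p$ complete the proof. □

## 7. Conclusion

The permutations in the $(T,\Pi_L)$ inequalities are schedules, and choosing the best one is strongly NP-hard. Passing to a larger class with bounded denominators does not remove the difficulty. In the worst case, a compact formulation that implies all $(T,\Pi_L)$ inequalities cannot project onto a polyhedron described by valid inequalities of bounded denominator. Under ETH, polynomial separation of a larger class requires denominators that are not $n^{o(1)}$. These are worst-case statements, and they do not limit the practical value of separating subclasses, such as those in Theorem 4.

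Two questions remain open. Exact separation takes time $2^{O(p\log p)}$, up to a polynomial factor, whereas ETH excludes only $2^{o(p)}$. In addition, our reduction uses irregular gaps $h_i-h_{i+1}$, and we do not know the complexity of separation for equally spaced right-hand sides.
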